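\documentclass{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ltwo}{\ell_{2+}}
\newcommand{\q}{\mathfrak{q}}
\newcommand{\op}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\rank}{rank}

\title{Auxiliary variables, and the intrinsic sparsity of\\ general linear quadratic regulators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the optimal gain of every sparse discrete-time linear quadratic regulator problem with a stabilising Riccati solution is described exactly by a sparse system of equations, provided that auxiliary variables are allowed. For a problem with $N$ variables and non-zero coefficients, $O(N^{3/2})$ coefficients suffice on any graph, and $O(N\log^2N)$ suffice if the treewidth is bounded. In the second case, at the price of further logarithms of $N$ and of a condition number, the equations can be solved by substitution sweeps that each halve an error bound. The main tool for this is an approximate Cholesky factorisation for matrices of shift operators. Without auxiliary variables a quadratic number of coefficients can be necessary, and a nearly linear bound for all graphs would force the exponent of matrix multiplication to equal 2. The results assume exact arithmetic and offline design, and do not restrict communication to neighbours.
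\end{abstract}

\section{Introduction}\label{sec:intro}

This paper asks how many coefficients are needed to write down an optimal state feedback exactly. A large network has a sparse model, but the gain in its Linear Quadratic Regulator (LQR) law
\[
u[k]=Kx[k]
\]
is usually dense. When the number of actuators is proportional to the size of the network, the cost of storing and applying $K$ is then quadratic in that size.

The usual response is to approximate. Under uniform stabilisability and detectability conditions the entries of $K$ decay with distance, and so can be truncated \cite{SLQWA,ZLL}. Closed loop responses can be treated similarly \cite{ZM26}. The guaranteed rates of decay deteriorate as the stability margins shrink. Another approach is to approximate the solution of the Riccati equation by a matrix with low rank off-diagonal blocks \cite{GHK03,KKM20}. Bounds on the required ranks are available under conditions on numerical ranges \cite{MS24}.

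Adlercreutz and Pates \cite{AP26}, building on \cite{HPR18}, found that approximation is sometimes unnecessary. Using a Cholesky factorisation of matrices of shift operators, they wrote the optimal law for transportation on a tree as $K_1u[k]=K_2x[k]$, with $K_1$ and $K_2$ sparse. They called this intrinsic sparsity. Hansson and L\"ofberg \cite{HL26} obtained a factorisation with the inverse on the right, and a formula for the Riccati solution. The sparsity guarantees in both papers are for one type of dynamics, on a tree, with no penalty on the inputs. An example in \cite{HL26} shows that a small penalty already creates new non-zero entries, and cycles are left there as future work. It is therefore natural to ask which LQR problems are intrinsically sparse.

Our main contribution is to show that all sparse problems are, if the control law may contain auxiliary variables $v[k]$:
\begin{equation}\label{eq:law}
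K_1\begin{bmatrix}v[k]\\u[k]\end{bmatrix}=K_2x[k].
\end{equation}
The law is still static, and eliminating $v[k]$ returns exactly the LQR gain. Call the number of non-zero entries of $K_1$ and $K_2$ the size of \eqref{eq:law}. Consider any discrete-time problem with a stabilising Riccati solution. Let $N$ count its variables and non-zero coefficients, and let $w$ be the treewidth of its graph (see Section~\ref{sec:setup}). Theorems~\ref{thm:main} and~\ref{thm:lower} establish the following.
\begin{enumerate}
\item There is a law \eqref{eq:law} of size $O(N^{3/2})$, and one of size $O(N^{15/8})$ in which $K_1$ is triangular.
\item There is a law of size $O(wN\log^2N)$.
\item There is a law of size $O(wN\log^7(N\kappa))$ for which $j$ sweeps of forward substitution give $u[k]$ to within $\kappa^{O(1)}2^{-j}\norm{x[k]}$. Here $\kappa$ is a condition number, which includes the closed loop settling time.
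\item Without auxiliary variables, size $\Omega(N^2)$ can be necessary even when $w=2$. With them, size $\Omega(N^{\omega/2})$ can be necessary on general graphs, where $\omega$ is the exponent of matrix multiplication.
\end{enumerate}
No genericity or symmetry is assumed, and the bounds in 1 and 2 do not involve conditioning. To illustrate, add a transportation cost to the networks of \cite{AP26}. These have $w\le3$. The optimal law therefore still has an exact description of nearly linear size, and for fixed weights and discount factor it can be evaluated to any accuracy $\epsilon$ in $N\log^{O(1)}(N/\epsilon)$ operations.

These are statements about real coefficients that are chosen offline, and about exact arithmetic. We do not bound the cost of the design or the effect of rounding. The auxiliary variables also couple distant parts of the network, and Remark~\ref{rem:local} explains why exactness rules out small messages between neighbours.

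Section~\ref{sec:fact} introduces the factorisations. Sections~\ref{sec:krylov} and~\ref{sec:tree} construct them for polynomials of a matrix, and Section~\ref{sec:chol} gives the approximate Cholesky factorisation. The control results are stated and proved in Section~\ref{sec:control}.

\section*{Notation}

\subsection*{Basic notation}
$\norm{\cdot}$ is the Euclidean norm or the norm it induces, and $M^+$ is the Moore--Penrose inverse. A square matrix is stable if its spectral radius is less than one. $Z$ is the square matrix with ones on the first subdiagonal and zeros elsewhere, of the size given by the context. We write $\pm M\preceq M'$ for $-M'\preceq M\preceq M'$. All implied constants are absolute, and logarithms inside $O(\cdot)$ are taken to be at least one.

\subsection*{Shift operators}
As in \cite{AP26}, $\ltwo$ denotes the square-summable sequences $(y[0],y[1],\ldots)$ of real vectors, $(\q y)[k]=y[k+1]$, and the adjoint $\q^*$ is the unit delay. Operators on $\ltwo$ are set in boldface. The unit impulse is $\delta=(1,0,0,\ldots)$.

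\subsection*{Tree decompositions}
A tree decomposition of a graph is a rooted tree with a set of vertices $\beta_t$, called a bag, at each node $t$. Every vertex must appear in a non-empty connected set of nodes, and every edge must lie in a bag. Every clique then lies in a bag. The treewidth is the least possible value of $\max_t|\beta_t|-1$. A graph with $d$ vertices and treewidth at most $w$ has a tree decomposition with at most two children per node, depth $O(\log d)$, and $|\beta_t|\le3w+3$ \cite{BH98}. We call such a decomposition balanced, and always take $1\le w\le d$.

Let $\partial_t$ be the intersection of $\beta_t$ with the bag of its parent (empty at the root). Let $S_t$ be the set of vertices that appear only in the subtree rooted at $t$. Then $S_t$ is the disjoint union of $\beta_t\setminus\partial_t$ and the sets $S_c$ of the children $c$ of $t$. Every edge that leaves $S_t$ ends in $\partial_t$.

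\section{Results}\label{sec:results}

This section contains three factorisation results. The first two are exact, and concern polynomials of a matrix. They will be applied to a spectral projector. The third concerns least squares problems over $\ltwo$, and will provide a preconditioner.

\subsection{Factorisations with auxiliary variables}\label{sec:fact}

\begin{definition}\label{def:fact}
A factorisation of a real matrix $M$ is a pair of real matrices $(K_1,K_2)$, with $K_1$ invertible, such that
\[
K_1\begin{bmatrix}v\\y\end{bmatrix}=K_2x\implies y=Mx .
\]
Its size is the number of non-zero entries of $K_1$ and $K_2$. We write $\sigma(M)$ for the least size of a factorisation, and $\tau(M)$ for the least size when $K_1$ is also lower triangular.
\end{definition}

Clearly $\sigma\le\tau$, and $Mx$ can be computed by substitution in $O(\tau(M))$ operations. Suppose that a linear map is computed by a sequence of steps, each of which adds vectors or applies a matrix to vectors found earlier. Stacking factorisations of the steps gives a factorisation of the map. The sizes add, and triangularity is preserved. We use this rule throughout. In particular, passing to a submatrix increases $\sigma$ and $\tau$ by at most a constant factor, and complex intermediate values cost a constant factor.

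If $M$ is invertible, then
\begin{equation}\label{eq:inverse}
\sigma(M^{-1})\le\sigma(M).
\end{equation}
To see this, treat $v$ and $x$ as the unknowns in Definition~\ref{def:fact}. The resulting system is square. It is non-singular, since $y=0$ forces $x=0$ and then $v=0$.

Call a square matrix an \emph{$r$-shift} if it differs from $Z$ or from $Z^\top$ by a matrix of rank at most $r$. Such matrices arise as follows. Suppose that a finite dimensional space is spanned by the iterates of $r$ vectors under a linear map $G$. List the iterates of each vector in turn, stopping just before the first one that depends on those already listed. In this \emph{chain basis}, $G$ differs from $Z$ in at most $r$ columns. Dually, if $r$ linear functionals and their compositions with the powers of $G$ separate points, there is a basis in which $G-Z^\top$ has rank at most $r$.

The next lemma collects standard facts about displacement rank \cite{KKM79,GKO95,HH94}.

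\begin{lemma}\label{lem:disp}
\begin{enumerate}[(i)]
\item Let $T$ consist of $h\times h$ blocks of size $s\times s$. If $(Z\otimes I_s)T-T(Z\otimes I_s)$ has rank at most $r$, where $r\ge s$, then $\tau(T)$ and $\tau(T^+)$ are $O(rh(s+\log h))$.
\item Let $G_1$ and $G_2$ be $r$-shifts of order at most $\nu$, where $r\ge1$. If $\rank(G_1T-TG_2)\le r$, then $\tau(T)=O(r\nu\log\nu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $Z_\pm$ be $Z\otimes I_s$ with $\pm I_s$ added in the top right block. Then $Z_+T-TZ_-$ has rank at most $3r$. Scaled Fourier transforms diagonalise $Z_+$ and $Z_-$, and cost $O(sh\log h)$. The eigenvalues are the $h$-th roots $a_i$ of $1$ and the $h$-th roots $b_j$ of $-1$. After these transforms, the blocks of $T$ have the form $P_iQ_j/(a_i-b_j)$, with $P_i$ and $Q_j^\top$ of size $s\times3r$. Applying all the $P_i$ and $Q_j$ costs $O(rsh)$. The matrix with entries $1/(a_i-b_j)$ is a diagonal matrix times a circulant, and applying it $3r$ times costs $O(rh\log h)$. This bounds $\tau(T)$.

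The matrix $T'=Z_+TZ_-^\top$ satisfies $\rank(T'-T)\le3r$. The formula $T^+=\lim_{\epsilon\downarrow0}(T^\top T+\epsilon I)^{-1}T^\top$ then gives $\rank(T'^+-T^+)\le9r$. Since $Z_\pm$ are orthogonal, $T'^+=Z_-T^+Z_+^\top$. Hence $T^+$ satisfies the hypothesis with $11r$ in place of $r$.

(ii) Reversing the order of the rows or columns of $T$ if necessary, we have $\rank(ZT-TZ)\le3r$. Padding $T$ with zeros to size $\nu\times\nu$ increases this rank by at most one. Now use (i) with $s=1$.
\end{proof}

\subsection{Polynomials of a sparse matrix}\label{sec:krylov}

We begin with the case in which nothing is known about the graph.

\begin{theorem}\label{thm:poly}
Let $H\in\R^{d\times d}$, and let $f$ be a real polynomial of any degree. Then
\[
\sigma(f(H))=O\big(d\sqrt{\sigma(H)}\big)\quad\text{and}\quad\tau(f(H))=O\big(d\sqrt{\tau(H)}\big).
\]
\end{theorem}

\begin{remark}
The proof follows the block Krylov factorisation of the inverse due to Eberly et al.\ \cite{EGGSV07}. They obtain sparse starting vectors by multiplying $H$ by a preconditioner, which would destroy the spectral projectors that we need. The following lemma avoids this, and allows any Jordan structure. Its last step is a familiar argument on locally linearly dependent operators (see \cite{BS99}).
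\end{remark}

\begin{lemma}\label{lem:krylov}
Let $H\in\R^{d\times d}$ and $1\le h\le d$. There are a non-zero polynomial $g$ of degree less than $h$, and a matrix $U$ with at most $d/h+1$ columns and at most $h$ non-zero entries per column, such that the range of $g(H)$ lies in the range of $[U\ \ HU\ \cdots\ H^{h-1}U]$.
\end{lemma}

\begin{proof}
Write $\mathcal K(v)=[v\ \ Hv\ \cdots\ H^{h-1}v]$. We choose the columns of $U$ one at a time. Let $\mathcal V$ be the sum of the ranges of $\mathcal K(v)$ over the columns chosen so far, let $\Pi$ project orthogonally onto $\mathcal V^\perp$, and put $\rho=\max_v\rank\Pi\mathcal K(v)$. Some $\rho\times\rho$ minor of $\Pi\mathcal K(v)$ is a non-zero polynomial of degree $\rho$ in $v$. It stays non-zero when every variable that is absent from one chosen monomial is set to zero. The maximum is therefore attained by a vector $v$ with at most $\rho\le h$ non-zero entries. Append this $v$ to $U$.

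If $\rho=h$, the dimension of $\mathcal V$ grows by $h$ and we continue. This happens at most $d/h$ times. If $\rho<h$ we stop. Take $c\neq0$ with $\Pi\mathcal K(v)c=0$, and let $g$ be the polynomial with coefficients $c$. It suffices to show that $\Pi g(H)v'=\Pi\mathcal K(v')c$ lies in the range of $\Pi\mathcal K(v)$ for every $v'$. Suppose not, and choose $R\in\R^{h\times\rho}$ so that $\Pi\mathcal K(v)R$ has rank $\rho$. The matrix
\[
\begin{bmatrix}\Pi\mathcal K(v+\epsilon v')R&\ \Pi\mathcal K(v')c\end{bmatrix}
\]
has rank $\rho+1$ at $\epsilon=0$, and so also for small $\epsilon\ne0$. Its last column equals $\Pi\mathcal K(v+\epsilon v')c/\epsilon$, so this contradicts the definition of $\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $\mu$ be $\sigma(H)$ or $\tau(H)$, so that $d\le\mu\le2d^2$. Put $h=\lceil d/\sqrt\mu\rceil$ and $s=\lfloor d/h\rfloor+1$. Apply Lemma~\ref{lem:krylov} to $H$ and to $H^\top$, and pad with zero columns. This gives $U,V\in\R^{d\times s}$ with at most $2d$ non-zero entries each, and non-zero polynomials $g_1,g_2$ of degree less than $h$, such that
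\[
g_1(H)=\mathcal KR_1,\quad g_2(H)=R_2\mathcal L,\quad
\mathcal K=\begin{bmatrix}U&\cdots&H^{h-1}U\end{bmatrix},\quad
\mathcal L=\begin{bmatrix}V^\top H^{h-1}\\\vdots\\V^\top\end{bmatrix}
\]
for some $R_1,R_2$. With $T=\mathcal L\mathcal K$ and $g=g_1g_2$,
\begin{equation}\label{eq:ginv}
g_2(H)\mathcal KT^+\mathcal Lg_1(H)=R_2TT^+TR_1=g(H).
\end{equation}
Divide $f$ by $g^2$ to get $f=f_0+g^2f_1$ with $\deg f_0<4h$, and put $T_1=\mathcal Lg_1(H)f_1(H)g_2(H)\mathcal K$. Using \eqref{eq:ginv} twice,
\[
f(H)=f_0(H)+g_2(H)\,\mathcal K\,T^+T_1T^+\mathcal L\,g_1(H).
\]
By Horner's rule, each of $f_0(H)$, $g_1(H)$, $g_2(H)$, $\mathcal K$ and $\mathcal L$ can be applied using $O(h)$ multiplications by $H$ and $O(hd)$ further operations. The matrices $T$ and $T_1$ are block Toeplitz. They satisfy Lemma~\ref{lem:disp}(i) with $r=2s$, so $T^+$ and $T_1$ cost $O(d^2/h+d\log h)$. The total is $O(h\mu+d^2/h)=O(d\sqrt\mu)$.
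\end{proof}

\subsection{Polynomials of a matrix with a tree structure}\label{sec:tree}

Much more is possible when the matrix can be split repeatedly along cuts of low rank.

\begin{definition}
A cluster tree for $H\in\R^{d\times d}$ is a tree of index sets. The root is $\{1,\ldots,d\}$, the leaves are singletons, and every other set is the disjoint union of its two children. It has rank at most $r$ if the submatrices $H_{S,S^c}$ and $H_{S^c,S}$ have rank at most $r$ for every set $S$ in the tree.
\end{definition}

\begin{theorem}\label{thm:hss}
If $H\in\R^{d\times d}$ has a cluster tree of depth $\ell\geq1$ and rank at most $r$, where $r\ge1$, then $\tau(f(H))=O(r\ell d\log d)$ for every real polynomial $f$.
\end{theorem}

\begin{remark}
For quasiseparable matrices of fixed rank, nearly linear bounds of this type follow from the Krylov algorithms of De Sa et al.\ \cite{DGPRR18}, which also account for precomputation. Here we need general cluster trees and a linear dependence on $r$. The splitting below is that of \cite{CKM22}, where the corrections are approximated by low rank matrices. We keep them exactly.
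\end{remark}

\begin{proof}
Let $H_S$ be the principal submatrix indexed by $S$. Let the columns of $U_S$ be a chain basis of the smallest $H_S$-invariant subspace that contains the range of $H_{S,S^c}$. Define $V_S$ in the same way from $H^\top$. Then
\[
H_SU_S=U_SG_S\quad\text{and}\quad H_S^\top V_S=V_SG'_S,
\]
where $G_S-Z$ and $G'_S-Z$ have rank at most $r$.

Fix a set $S$ that is not a leaf, and use the subscript $0$ for direct sums over its two children. The matrix $\Delta=H_S-H_0$ has rank at most $2r$. The range of $U_0$ contains the ranges of $\Delta$ and $H_{S,S^c}$. Hence $H_SU_0=U_0\bar G$, where $\bar G=G_0+U_0^+\Delta U_0$ is an $O(r)$-shift. By minimality, $U_S=U_0T_S$ for some $T_S$, and then $\bar GT_S=T_SG_S$. In the same way $V_S=V_0T'_S$, where $T'_S$ intertwines two $O(r)$-shifts.

Next, $f(H_S)-f(H_0)$ is a linear combination of matrices $H_S^i\Delta H_0^j$. It can therefore be written as $U_0D_SV_0^\top$. Multiplying by $H_S$ on the left and by $H_0$ on the right, and subtracting, gives
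\[
U_0\big(\bar GD_S-D_SG_0'^\top\big)V_0^\top=f(H_S)\Delta-\Delta f(H_0),
\]
which has rank at most $4r$. By Lemma~\ref{lem:disp}(ii), each of $T_S$, $T_S'^\top$ and $D_S$ costs $O(r|S|\log|S|)$.

To apply $f(H)$ to $x$, first compute the vectors $a_S=V_S^\top x_S$ from the leaves upwards, using $a_S=T_S'^\top a_0$. Here $a_0$ stacks the vectors of the two children. Then work downwards, starting from an empty vector $b_S$ at the root, and define the vectors of the children of $S$ by $b_0=D_Sa_0+T_Sb_S$. Induction from the root shows that
\[
(f(H)x)_S=f(H_S)x_S+U_Sb_S .
\]
At the leaves this gives $f(H)x$ in $O(d)$ operations. Each level of the tree costs $O(rd\log d)$.
\end{proof}

\subsection{An approximate Cholesky factorisation for shift operators}\label{sec:chol}

We now turn to least squares problems of the form
\begin{equation}\label{eq:ls}
b^\top Yb=\min_{z\in\ltwo}\ \norm z^2+\norm{\op Mz+b\delta}^2,\qquad\op M=M_0+M_1\q^* .
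\end{equation}
This defines a symmetric matrix $Y$. As in \cite{AP26}, the natural method is to apply the Cholesky algorithm to a matrix of shift operators, here $\op I+\op M\op M^*$, eliminating along a tree. A tree ordering controls the fill in. The difficulty is that the pivots are no longer simple, since each one records the effect of every input in the subtree below it. We resolve this by replacing those inputs with a few linear combinations after each elimination. The following lemma, which is proved in the appendix, shows that this is possible.

\begin{lemma}\label{lem:sparsify}
Let $\op G$ be the convolution operator of a stable system with at most $\nu$ states, at most $r$ outputs and any number of inputs. Let $\norm{\op G}\le\gamma$, where $\gamma\ge2$, and let $0<\epsilon<1$. There is a real matrix $\Omega$ with $O(\epsilon^{-2}r\log\gamma\,\log^2(r\nu\gamma/\epsilon))$ columns such that
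\[
\pm\op G(\Omega\Omega^\top-I)\op G^*\preceq\epsilon(\op I+\op G\op G^*).
\]
\end{lemma}

\begin{theorem}\label{thm:chol}
Let the rows of $\op M$ in \eqref{eq:ls} be indexed by the vertices of a graph with $d$ vertices and treewidth at most $w$. Suppose that every column of $\op M$ is supported on a clique, and that $\norm{M_0}+\norm{M_1}\le\gamma$, where $\gamma\ge2$. Then there is a symmetric matrix $\tilde Y$ with
\[
\tfrac34Y\preceq\tilde Y\preceq\tfrac54Y\quad\text{and}\quad\tau(\tilde Y)=O\big(wd\log^7(d\gamma)\big).
\]
\end{theorem}

\begin{remark}
Alternating elimination with sparsification is the principle behind fast Laplacian solvers such as \cite{KS16}. Here the sparsification reduces the displacement rank of an operator, rather than a number of edges. This is why the bound does not depend on a time horizon.
\end{remark}

\begin{proof}
\emph{Preparation.} Take a balanced tree decomposition. Replace each maximal subtree that has $|S_t|\le w$ by a single node with bag $\beta_t\cup S_t$. All bags now have at most $r=4w+3$ elements. There are $\ell=O(\log d)$ levels, and each has at most $1+2d/w\le3d$ nodes, because every parent has $|S_t|>w$. On each level, therefore,
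\begin{equation}\label{eq:level}
\sum_t(|S_t|+r)=O(d).
\end{equation}
Assign every column of $\op M$ to a node whose bag contains its support. The columns at one node lie in a real vector space of dimension at most $2r$. After an orthogonal change of the variables $z$, we may assume that there are at most $2r$ of them.

Let $\op G$ be a causal convolution operator with impulse response $g$. We say that a finite dimensional subspace $\mathcal X$ of $\ltwo$ \emph{carries} $\op G$ if $\q\mathcal X\subseteq\mathcal X$ and the columns of $\q g$ lie in $\mathcal X$. In that case, for $\xi\in\mathcal X$, the sequence $\op Gv+\xi$ is the output of the stable system with state space $\mathcal X$, initial state $\xi$, input $v$, and
\begin{equation}\label{eq:real}
\mathsf A=\q|_{\mathcal X},\quad\mathsf B=\q g,\quad\mathsf C:\xi\mapsto\xi[0],\quad\mathsf D=g[0].
\end{equation}

We process the levels from the deepest to the root. Each node $t$ will pass to its parent an operator $\tilde{\op G}_t$ with rows $\partial_t$, a subspace $\mathcal Y_t$ that carries it, and a sequence $\xi'_t\in\mathcal Y_t$ that depends linearly on $b$. All three are extended by zeros to further rows as required.

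\emph{Elimination.} Let $\op G_t$ consist of the columns assigned to $t$, together with those of $\tilde{\op G}_c$ for the children $c$ of $t$. Put
\[
\mathcal X_t=\R^{\beta_t}\delta+\sum_c\mathcal Y_c,\qquad\xi_t=b_{\beta_t\setminus\partial_t}\delta+\sum_c\xi'_c .
\]
Then $\mathcal X_t$ carries $\op G_t$. Fix a basis of $\mathcal X_t$ in which $\q-Z^\top$ has rank at most $r$. This is possible since the functionals $\xi\mapsto\xi_i[0]$ and their compositions with the powers of $\q$ separate points.

Split $e=\op G_tv+\xi_t$ into $e_1$, with rows $\beta_t\setminus\partial_t$, and $e_2$, with rows $\partial_t$. No column of the current problem outside $\op G_t$ acts on the rows of $e_1$. Minimising $\norm v^2+\norm{e_1}^2$ is an LQR problem for the stable system \eqref{eq:real}, with a positive definite input penalty. Let $\mathsf X_t$ be its stabilising Riccati solution, $\mathsf K$ its gain, and $\Psi_t=I+\mathsf D_1^\top\mathsf D_1+\mathsf B^\top\mathsf X_t\mathsf B$. Write $v$ as the optimal state feedback plus $\Psi_t^{-1/2}v'$. The map $v'\mapsto v$ is a bijection of $\ltwo$, and completing the square gives
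\begin{equation}\label{eq:elim}
\norm v^2+\norm{e_1}^2=\xi_t^\top\mathsf X_t\xi_t+\norm{v'}^2,\qquad e_2=\op G'_tv'+T_t\xi_t .
\end{equation}
Here $\op G'_t$ is the closed loop convolution operator, and $T_t$ maps an initial state to its closed loop free response. Thus
\begin{equation}\label{eq:inter}
\q T_t=T_t(\mathsf A+\mathsf B\mathsf K),
\end{equation}
and $\mathcal Y_t=T_t\mathcal X_t$ carries $\op G'_t$. Put $\xi'_t=T_t\xi_t$. By \eqref{eq:elim}, we can delete the rows of $e_1$ and replace $(\op G_t,\xi_t)$ by $(\op G'_t,\xi'_t)$. This lowers the minimum by exactly $\xi_t^\top\mathsf X_t\xi_t$.

We record two bounds. First, taking $\xi_t=0$ in \eqref{eq:elim} gives $\norm v\le\norm{v'}$, so $\norm{\op G'_t}\le\norm{\op G_t}$. Second, the optimal input from an initial state in $\R^{\partial_t}\delta$ is zero, so $\mathcal Y_t\supseteq\R^{\partial_t}\delta$. By induction,
\begin{equation}\label{eq:dim}
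\dim\mathcal Y_t\le\dim\mathcal X_t\le|\beta_t|+\sum_c(\dim\mathcal Y_c-|\partial_c|)\le|S_t|+|\partial_t| .
\end{equation}

\emph{Sparsification.} Put $\epsilon=1/(10\ell)$. After eliminating all the nodes of a level, apply Lemma~\ref{lem:sparsify} to each $\sqrt{3d}\,\op G'_t$, and replace $\op G'_t$ by $\tilde{\op G}_t=\op G'_t\Omega_t$. This operator is still carried by $\mathcal Y_t$, and
\begin{equation}\label{eq:spars}
\pm\big(\tilde{\op G}_t\tilde{\op G}_t^*-\op G'_t\op G_t'^*\big)\preceq\epsilon\big(\tfrac1{3d}\op I+\op G'_t\op G_t'^*\big).
\end{equation}
In particular $\norm{\op G_t}^2\le\gamma^2+\sum_c(1+2\norm{\op G_c}^2)$, so all these norms are $(d\gamma)^{O(1)}$. By \eqref{eq:dim} every system has at most $d$ states. Hence every $\op G_t$ has at most $s$ columns, where $r\le s=O(w\log^5(d\gamma))$.

If the remaining problem has operator $\hat{\op M}$ and offset $\rho$, its minimum is $\inner{\rho,(\op I+\hat{\op M}\hat{\op M}^*)^{-1}\rho}$. Summing \eqref{eq:spars} over the level shows that sparsification multiplies this minimum by a factor between $(1+\epsilon)^{-1}$ and $(1-\epsilon)^{-1}$. The terms already removed are non-negative and do not change. No rows remain once the root has been eliminated. Therefore
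\[
b^\top\tilde Yb=\sum_t\xi_t^\top\mathsf X_t\xi_t
\]
defines a symmetric matrix with $(1+\epsilon)^{-\ell}Y\preceq\tilde Y\preceq(1-\epsilon)^{-\ell}Y$. This gives the required inequalities.

\emph{Size.} Give each $\mathcal Y_t$ a basis in which $\q$ is an $r$-shift. The inclusions $\mathcal Y_c\to\mathcal X_t$ commute with $\q$. By \eqref{eq:inter}, $T_t$ commutes with $\q$ up to rank $s$. The Riccati equation
\[
\mathsf X_t-\mathsf A^\top\mathsf X_t\mathsf A=\mathsf C_1^\top\mathsf C_1-\mathsf K^\top\Psi_t\mathsf K
\]
shows that $\mathsf X_t-Z\mathsf X_tZ^\top$ has rank $O(s)$. Multiplying by $Z$ on the right shows that $\mathsf X_tZ-Z\mathsf X_t$ does too. Lemma~\ref{lem:disp}(ii) therefore applies to all these matrices and their transposes. Each costs $O(s(|S_t|+r)\log d)$, and so does the insertion of $b_{\beta_t\setminus\partial_t}\delta$, which has at most $r$ columns.

Let $\Xi$ be the map from $b$ to the coordinates of all the $\xi_t$. Then $\tilde Y=\Xi^\top(\bigoplus_t\mathsf X_t)\Xi$. We apply $\Xi$ in one pass up the tree, and $\Xi^\top$ in one pass down with the transposed matrices. By \eqref{eq:level} the total cost is $O(s\ell d\log d)=O(wd\log^7(d\gamma))$.
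\end{proof}

\section{Application in control}\label{sec:control}

We now use these tools to factorise the LQR gain. After stating the main theorem, we express the gain through a spectral projector and give the proof. We then return to transportation networks, and finish with lower bounds.

\subsection{Problem setup and main theorem}\label{sec:setup}

Consider the problem
\begin{equation}\label{eq:lqr}
\min\ \sum_{k=0}^\infty\norm{y[k]}^2\quad\text{s.t.}\quad
\begin{bmatrix}x[k+1]\\y[k]\end{bmatrix}=\begin{bmatrix}A&B\\C&D\end{bmatrix}\begin{bmatrix}x[k]\\u[k]\end{bmatrix},\quad x[0]=x_0,
\end{equation}
over $x,u\in\ltwo$, with $n$ states, $m$ inputs and $p$ outputs. Our only assumption is that the Riccati equation has a stabilising solution. The matrix $D$ may be singular, or zero.

\begin{assumption}\label{ass:dare}
There is a symmetric $X$ such that $\Psi=D^\top D+B^\top XB\succ0$ and, with
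\[
K=-\Psi^{-1}(B^\top XA+D^\top C),\quad A_K=A+BK,\quad C_K=C+DK,
\]
the matrix $A_K$ is stable and $X=A_K^\top XA_K+C_K^\top C_K$.
\end{assumption}

Along any trajectory we then have the usual identity
\begin{equation}\label{eq:square}
\norm{y[k]}^2+x[k+1]^\top Xx[k+1]-x[k]^\top Xx[k]=\norm{\Psi^{1/2}(u[k]-Kx[k])}^2 .
\end{equation}
Thus $K$ is the optimal gain, and the optimal cost is $x_0^\top Xx_0$.

Put $d=n+m+p$, and let $N$ be $d$ plus the number of non-zero entries of $A$, $B$, $C$ and $D$. The \emph{graph} of the problem has one vertex for each state, input and output. Each state or input forms a clique with the states and outputs in whose equations it appears. Let $w$ bound the treewidth of this graph. For example, $w=O(1)$ for subsystems of bounded size on a tree of bounded degree. Finally, let $\kappa\ge2$ be an upper bound on
\[
\norm{\begin{bmatrix}A&B\\C&D\end{bmatrix}},\quad\norm K,\quad\norm{\Psi^{-1}}\quad\text{and}\quad\sum_{k=0}^\infty\norm{A_K^k}.
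\]

By a \emph{sweep} of \eqref{eq:law} we mean one Gauss--Seidel step. That is, the equations are solved in order by forward substitution, using values from the previous sweep for the variables above the diagonal. The first sweep uses zeros.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:dare}, the optimal gain has the following properties.
\begin{enumerate}[(i)]
\item $\sigma(K)=O\big(\min\{d\sqrt N,\ wd\log^2d\}\big)$.
\item $\tau(K)=O\big(\min\{d^{7/4}N^{1/8},\ d^{3/2}\sqrt w\log d\}\big)$.
\item $K$ has a factorisation of size $O(wd\log^7(d\kappa))$ such that, for every state $x$ and every $j\geq1$, the input $u^{(j)}$ obtained after $j$ sweeps satisfies
\[
\norm{u^{(j)}-Kx}\le\kappa^{O(1)}2^{-j}\norm x .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
By (iii), the optimal input can be computed to within $\epsilon\norm x$ in $O(wd\log^7(d\kappa)\log(\kappa/\epsilon))$ arithmetic operations. For bounded $w$ this is nearly linear even if the closed loop settling time grows polynomially with $d$. The proof also shows that (i) and (ii) hold for $X$, so the exact terminal cost in model predictive control can be imposed through sparse constraints.
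\end{remark}

\subsection{The gain as part of a projector}\label{sec:proj}

The optimality conditions for \eqref{eq:lqr} involve a costate $\lambda$. With $z=(x,\lambda,u,y)$ they read $Ez[k+1]=Fz[k]$, where
\[
F-\zeta E=\begin{bmatrix}A-\zeta I&0&B&0\\0&I-\zeta A^\top&0&-C^\top\\0&-\zeta B^\top&0&-D^\top\\C&0&D&-I\end{bmatrix}.
\]
This is a form of the classical extended pencil \cite{VD81}. We keep $y$ as a variable to avoid products such as $C^\top C$. Let $W\succeq0$ be the Gramian that solves $W=A_KWA_K^\top+B\Psi^{-1}B^\top$.

\begin{lemma}\label{lem:proj}
Under Assumption~\ref{ass:dare}, $F-E$ is invertible, and the matrix
\begin{equation}\label{eq:P}
P=\begin{bmatrix}I\\X\\K\\C_K\end{bmatrix}\begin{bmatrix}I-WX&W&0&0\end{bmatrix}
\end{equation}
is a real polynomial in $H=(F-E)^{-1}E$. Furthermore $0\preceq W^{1/2}XW^{1/2}\preceq I$.
\end{lemma}

\begin{proof}
Assumption~\ref{ass:dare} gives $B^\top XA_K+D^\top C_K=0$ and $X=A^\top XA_K+C^\top C_K$. Substitute
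\[
\lambda=Xx+\lambda',\quad u=Kx+u',\quad y=Cx+Du+y',
\]
and call the four block rows of $(F-\zeta E)z$ in order $R_1,\ldots,R_4$. Then $R_1=(A_K-\zeta I)x+Bu'$, $R_4=-y'$, and
\begin{align*}
R_3'&:=R_3-B^\top XR_1-D^\top R_4=-\Psi u'-\zeta B^\top\lambda',\\
R_2'&:=R_2-A^\top XR_1-C^\top R_4+K^\top R_3'=(I-\zeta A_K^\top)\lambda',\\
R_1'&:=R_1+B\Psi^{-1}R_3'+A_KWR_2'=(A_K-\zeta I)(x+W\lambda').
\end{align*}
These row operations are invertible and independent of $\zeta$. In the coordinates $(x+W\lambda',\lambda',u',y')$ the pencil is therefore the direct sum of $A_K-\zeta I$ and a pencil that is invertible for $|\zeta|\le1$. So $F-E$ is invertible, and in these coordinates $H=(A_K-I)^{-1}\oplus H_2$.

The eigenvalues of the first block have the form $1/(\zeta-1)$ with $|\zeta|<1$. None is an eigenvalue of $H_2$, since the second pencil would then be singular at $\zeta$. The projector onto the first block is therefore a real polynomial in $H$. In the original coordinates it is \eqref{eq:P}.

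Finally $X\succeq0$, since $A_K$ is stable. Take $x_0=0$ and $u=Kx+\Psi^{-1/2}v$. Summing \eqref{eq:square} gives $x[k]^\top Xx[k]\le\norm v^2$. As $k\to\infty$, the sets of states reachable at time $k$ with $\norm v\le1$ converge to the image of the unit ball under $W^{1/2}$. This proves the last claim.
\end{proof}

\subsection{Proof of the main theorem}\label{sec:proof}

\emph{Factorising the projector.} The matrices $E$ and $F$ have order at most $2d$, and $O(N)$ non-zero entries. By \eqref{eq:inverse}, $\sigma(H)=O(N)$. The inverse of $F-E$ is a polynomial in $F-E$, so Theorem~\ref{thm:poly} gives $\tau(H)=O(d\sqrt N)$. Applying Theorem~\ref{thm:poly} to $H$ gives
\begin{equation}\label{eq:Pgen}
\sigma(P)=O(d\sqrt N)\quad\text{and}\quad\tau(P)=O(d^{3/2}N^{1/4}).
\end{equation}

Next take a balanced tree decomposition of the graph. Split each $S_t$ into $\beta_t\setminus\partial_t$ and the union of the sets $S_c$ of the children. Split this union into the $S_c$, and split $\beta_t\setminus\partial_t$ by repeated halving. Omit empty and repeated sets. This gives a binary tree of sets of depth $O(\log d)$, and for each set there is a bag that meets every edge leaving it. Associate both $x_i$ and $\lambda_i$ with the vertex of the $i$-th state, and separate them at the last level. The result is a cluster tree on the entries of $z$.

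Every non-zero entry of $E$ or $F$ joins equal or adjacent vertices. So if $\Pi$ is the coordinate projection onto a set in the tree, the commutators of $\Pi$ with $E$ and $F$ are supported on $O(w)$ rows and columns, and have rank $O(w)$. The rank of a commutator with $\Pi$ is unchanged by inversion, and is subadditive under sums and products. The cluster tree therefore has rank $O(w)$ for $H$, and Theorem~\ref{thm:hss} gives
\begin{equation}\label{eq:Ptree}
\tau(P)=O(wd\log^2d).
\end{equation}

\emph{Parts (i) and (ii).} The second factor in \eqref{eq:P} is a left inverse of the first, so it has rank $n$. Choose $n$ columns in which it is invertible. Let $P_x$ and $P_u$ be the submatrices of $P$ in these columns, and in the rows of $x$ and $u$ respectively. Then
\[
K=P_uP_x^{-1}.
\]
By \eqref{eq:inverse}, $\sigma(K)=O(\sigma(P))$. By Theorem~\ref{thm:poly}, $\tau(P_x^{-1})=O(d\sqrt{\tau(P)})$. Since $\tau(P)=O(d^2)$, the same bound holds for $\tau(K)$. Both claims now follow from \eqref{eq:Pgen} and \eqref{eq:Ptree}.

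\emph{A preconditioner.} Note that $\norm X$, $\norm W$ and $\norm{C_K}$ are all $\kappa^{O(1)}$. For $0<\eta<1$, define a symmetric $X'$ by relaxing the dynamics:
\begin{equation}\label{eq:pen}
x_0^\top X'x_0=\min_{x,u\in\ltwo}\ \eta^2\big(\norm x^2+\norm u^2\big)+\norm{Cx+Du}^2+\eta^{-2}\norm e^2,\quad e=x-\q^*(Ax+Bu)-x_0\delta .
\end{equation}
Inserting the optimal trajectory of \eqref{eq:lqr} gives $X'\preceq X+\eta^2\kappa^{O(1)}I$. Conversely, given any $x$ and $u$, let $\bar x=(\op I-\q^*A_K)^{-1}e$, so that $\norm{\bar x}\le\kappa\norm e$. The pair $(x-\bar x,u-K\bar x)$ is feasible in \eqref{eq:lqr}. Hence
\[
(x_0^\top Xx_0)^{1/2}\le\norm{Cx+Du}+\kappa\norm{C_K}\norm e ,
\]
and the Cauchy--Schwarz inequality gives $X\preceq(1+\eta^2\kappa^2\norm{C_K}^2)X'$. We can therefore choose $\eta$, with $1/\eta=\kappa^{O(1)}$, so that $\norm{X'-X}(1+\norm W)\le\frac18$.

Problem \eqref{eq:pen} has the form \eqref{eq:ls}, with $z=\eta(x,u)$ and $b=-x_0/\eta$ on the rows of the states. The rows of the outputs have $b=0$, and we add zero rows for the inputs. Every column of $\op M$ is supported on a clique of the graph, and $\gamma=\kappa^{O(1)}$. A principal submatrix of the matrix from Theorem~\ref{thm:chol}, scaled by $\eta^{-2}$, then gives a symmetric $\tilde X$ with
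\[
\pm(\tilde X-X')\preceq\tfrac14X'\quad\text{and}\quad\tau(\tilde X)=O(wd\log^7(d\kappa)).
\]
By the last claim of Lemma~\ref{lem:proj},
\begin{equation}\label{eq:contract}
\norm{W^{1/2}(X-\tilde X)W^{1/2}}\le\tfrac18+\tfrac14\big(1+\tfrac18\big)<\tfrac12 .
\end{equation}

\emph{Part (iii).} Put $\Theta=W(X-\tilde X)$. By \eqref{eq:P}, applying $P$ to $(v,\tilde Xv,0,0)$ gives $(I-\Theta)v$ in the rows of $x$, and $K(I-\Theta)v$ in the rows of $u$. By \eqref{eq:Ptree}, the map
\[
v\mapsto(v',u)=\big(\Theta v,\ K(I-\Theta)v\big)
\]
thus has a triangular factorisation of size $O(wd\log^7(d\kappa))$. Make $v$ an unknown, place it first, and give it the equation $v-v'=x$. By \eqref{eq:contract} the spectral radius of $\Theta$ is less than $\frac12$. The resulting system is therefore non-singular, and its solution has $(I-\Theta)v=x$ and $u=Kx$. It is an exact factorisation of $K$.

The only entries above the diagonal are those of $v'$ in the first equation. The sweeps therefore compute $v^{(j)}=x+\Theta v^{(j-1)}$ from $v^{(0)}=0$, and
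\[
u^{(j)}=K(I-\Theta)v^{(j)}=Kx-K\Theta^jx .
\]
Finally, \eqref{eq:contract} gives $\norm{\Theta^j}\le2^{1-j}\norm W\norm{X-\tilde X}\le\kappa^{O(1)}2^{-j}$. \qed

\subsection{Transportation with input penalties and cycles}\label{sec:transport}

Consider the networks of \cite{AP26}, with discount factor $r\in(0,1)$, on a tree with any orientation and any degrees. Add the penalty $\rho\norm{u[k]}^2$, where $\rho>0$. The state matrix is $r$ times an idempotent matrix, so Assumption~\ref{ass:dare} holds. Each input forms a clique with its penalty, its delay state and the storage state that it draws from. These cliques are joined along the tree, so $w\le3$. Each extra link, which creates a cycle, increases this bound by at most one.

The cost of the zero input bounds $\norm X$, and hence also the energy of the optimal input and state. A bound $\norm{\sum_k(A_K^k)^\top A_K^k}\le a$ implies $\sum_k\norm{A_K^k}\le2a^{3/2}$ by the standard Lyapunov argument. It follows that $\kappa$ is bounded by a polynomial in $d$, $\rho$, $1/\rho$ and $1/(1-r)$. For a fixed number of extra links, Theorem~\ref{thm:main} therefore gives an exact control law of size $O(d\log^2d)$. It also gives one that is solved by sweeps, whose size is $d$ times a power of the logarithm of these parameters.

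\subsection{Lower bounds}\label{sec:lower}

Our last result shows that auxiliary variables are needed, and gives an obstacle to a nearly linear bound on general graphs. Let $\mathrm R(h)$ be the real tensor rank of $h\times h$ matrix multiplication. Recall that $\mathrm R(h)\ge h^\omega$ for $h\ge2$ \cite[Ch.~15]{BCS97}.

\begin{theorem}\label{thm:lower}
\begin{enumerate}[(i)]
\item For every $m$ there is a problem satisfying Assumption~\ref{ass:dare}, with $N=O(m)$ and $w=2$, such that every factorisation of $K$ without auxiliary variables has size at least $m(m+1)$.
\item For every $h\ge2$ there is a problem satisfying Assumption~\ref{ass:dare}, with $N=O(h^2)$, such that $\sigma(K)\ge\mathrm R(h)$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:local}
By (ii), the best exponent of $N$ for general graphs lies between $\omega/2$ and $3/2$. We do not close this gap. In the example for (i), a single link separates the inputs from a group of states on which $K$ has rank $m$. Any exact linear implementation along the graph must send at least $m$ numbers over that link, so the neighbour to neighbour implementation in \cite{AP26} cannot extend to all trees of systems with messages of bounded size.
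\end{remark}

\begin{proof}
Both examples describe a conveyor with $h$ lanes that is loaded at $m$ points, and must meet a decaying demand. With $s_i,u_i\in\R^h$, $s_m=0$ and $A_0$ stable, let
\[
s_{i-1}[k+1]=s_i[k]+u_i[k]\ \ (i=1,\ldots,m),\qquad\xi[k+1]=A_0\xi[k],\qquad y=(s_0+C_0\xi,\ u).
\]
The system is stable and the input is penalised, so Assumption~\ref{ass:dare} holds. The variable $u_i[k]$ affects $s_0$ only at time $k+i$, so the cost splits into one term for each arrival time. For arrival at time $i\le m$, we minimise
\[
\Big\Vert s_i[0]+C_0A_0^i\xi[0]+\sum_{j=1}^iu_j[i-j]\Big\Vert^2+\sum_{j=1}^i\norm{u_j[i-j]}^2 .
\]
The $i$ minimising inputs are equal, and the optimal law is
\begin{equation}\label{eq:conveyor}
u_i=-\frac{s_i+C_0A_0^i\xi}{i+1}.
\end{equation}

(i) Take $h=1$, $C_0=[1\ \cdots\ 1]$, and $A_0$ diagonal with distinct entries $a_1,\ldots,a_m\in(0,1)$. The graph is a tree with pendant triangles, so $w=2$. If $K_1K=K_2$ with $K_1$ invertible, each row of $[K_1\ \ K_2]$ has the form $[c^\top\ \ c^\top K]$ with $c\neq0$. Suppose that $c$ has $t$ non-zero entries. The entry of $c^\top K$ in the column of $\xi_j$ is $-\sum_ic_ia_j^i/(i+1)$. By Descartes' rule of signs it vanishes for at most $t-1$ values of $j$. Each row therefore has at least $m+1$ non-zero entries.

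(ii) Take $m=h$ and $\xi=(\xi_0,\ldots,\xi_h)$ with $\xi_j\in\R^h$. Let $A_0\xi=(\xi_1,\ldots,\xi_h,0)$ and $C_0\xi=M\xi_0$, where the entries of $M\in\R^{h\times h}$ are algebraically independent over $\mathbb Q$. Then $N=O(h^2)$. By \eqref{eq:conveyor}, the columns of $K$ belonging to $\xi_1,\ldots,\xi_h$ form the matrix $I\otimes M$, up to a rational scaling of the rows.

Take a factorisation of size $\mu$, and write $K=\Pi K_1^{-1}K_2$, where $\Pi$ selects the last rows. Each derivation $\partial=\partial/\partial M_{ab}$ of $\mathbb Q(M)$ extends to the field generated by the entries of $M$, $K_1$ and $K_2$, since the characteristic is zero. Then
\[
\partial K=\Pi K_1^{-1}\big(\partial K_2-(\partial K_1)K_1^{-1}K_2\big).
\]
The right-hand side is a linear combination of $\mu$ matrices of rank at most one. There is one for each non-zero entry of $K_1$ and $K_2$, and they do not depend on $a$ or $b$. Hence the $h^2$ matrices $I\otimes e_ae_b^\top$ lie in the span of $\mu$ matrices of rank at most one. These $h^2$ matrices are the slices of the matrix multiplication tensor, so $\mathrm R(h)\le\mu$.
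\end{proof}

\section{Conclusions}\label{sec:conclusions}

With auxiliary variables, intrinsic sparsity does not depend on special dynamics, on the absence of input penalties, or on the absence of cycles. Every sparse LQR problem with a stabilising Riccati solution has an exact control law of subquadratic size. When the treewidth is bounded the size is nearly linear, and an approximate Cholesky factorisation of shift operators lets the law be evaluated by rapidly convergent sweeps, with only logarithmic dependence on conditioning. It remains open whether bounded treewidth gives an exact triangular factorisation of nearly linear size, and whether these constructions can be made numerically stable.

\appendix
\section{Sparsifying the inputs of a linear system}

Here we prove Lemma~\ref{lem:sparsify}. The first step bounds an operator version of the sum of leverage scores. Its logarithmic form parallels the bound for online row sampling \cite{CMP16}, and the estimate on the disc is Uchiyama's lemma, as used for Hankel operators by Treil \cite{T15}. The second step uses the generalised orthonormal bases of \cite{HHVW03}. We also need two inequalities of Tropp \cite{T12}.
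\begin{enumerate}
\item[T1] Let $Q_i$ be $d_1\times d_2$ matrices with $\sum Q_iQ_i^\top\preceq aI$ and $\sum Q_i^\top Q_i\preceq aI$, and let $\omega_i$ be independent uniform signs. Then $\norm{\sum\omega_iQ_i}\ge t$ has probability at most $(d_1+d_2)e^{-t^2/(2a)}$.
\item[T2] Let $Y_j$ be independent symmetric $d_1\times d_1$ random matrices with mean zero, $\norm{Y_j}\le b$ and $\sum\mathbb EY_j^2\preceq aI$. Then $\norm{\sum Y_j}\ge t$ has probability at most $2d_1\exp(-t^2/(2a+2bt/3))$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:sparsify}]
Let $(\mathsf A,\mathsf B,\mathsf C,\mathsf D)$ be a stable realisation. Padding with zeros, we may assume that it has exactly $\nu$ states and $r$ outputs. Restricting the inputs to the sum of the row spaces of $\mathsf B$ and $\mathsf D$, we may assume that there are $m\le\nu+r$ inputs. Identify a sequence $f$ with the function $\sum_kf[k]\zeta^k$ on the unit disc. Let $G(\zeta)$ be the transfer function, let $\op G_i$ be the $i$-th column of $\op G$, and put
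\[
\boldsymbol\Sigma=\op I+\op G\op G^*,\qquad\Lambda=r\log(1+\gamma^2).
\]

\emph{Step 1: a leverage bound.} We claim that
\begin{equation}\label{eq:lev}
\sum_{i=1}^m\op G_i^*\boldsymbol\Sigma^{-1}\op G_i\preceq12\Lambda\,\op I .
\end{equation}
By spectral factorisation there is a real rational matrix $\Phi$, analytic and invertible on the closed disc, with $\Phi\Phi^*=(I+G^*G)^{-1}$ on the circle. Its convolution operator satisfies $\op G^*\boldsymbol\Sigma^{-1}\op G=\op I-\boldsymbol\Phi\boldsymbol\Phi^*$. The singular values of $\Phi$ are at most one on the disc. The harmonic function $-\log|\det\Phi|^2$ is at most $\Lambda$ on the circle, and so also on the disc. Let $\phi$ be the vector of all the entries of $\Phi$. Applying $1-s\le-\log s$ to the squared singular values gives
\[
0\le m-|\phi|^2\le\Lambda\quad\text{on the closed disc.}
\]
Let $\mathcal P_-$ be the projection onto negative frequencies, and let $\int_{\mathbb T}$ denote the mean over the circle. For a scalar polynomial $f$,
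\begin{equation}\label{eq:split}
\sum_i\inner{\op G_if,\boldsymbol\Sigma^{-1}\op G_if}=\int_{\mathbb T}(m-|\phi|^2)|f|^2+\norm{\mathcal P_-(\bar\phi f)}^2 .
\end{equation}
The first term is at most $\Lambda\norm f^2$. For the second we use Green's formula
\[
\int_{\mathbb T}U=U(0)+\int\partial\bar\partial U\,d\mu,
\]
where $\mu$ has density $\frac2\pi\log\frac1{|\zeta|}$ with respect to area on the disc. Put $\psi=(|\phi|^2-m)/\Lambda\in[-1,0]$. For a scalar or vector polynomial $g$,
\[
\partial\bar\partial\big(e^\psi|g|^2\big)=e^\psi\Big(\frac{|\phi'|^2|g|^2}\Lambda+|g'+g\,\partial\psi|^2\Big).
\]
Green's formula for $e^\psi|g|^2$ and for $|g|^2$ therefore gives
\[
\int|\phi'|^2|g|^2\,d\mu\le e\Lambda\norm g^2\quad\text{and}\quad\int|g'|^2\,d\mu\le\norm g^2 .
\]
If $g$ is a vector polynomial with $g(0)=0$, then Green's formula and the Cauchy--Schwarz inequality give
\[
\Big|\int_{\mathbb T}f\,\phi^*g\Big|=\Big|\int\phi'^*(f'g+fg')\,d\mu\Big|\le2\sqrt{e\Lambda}\norm f\norm g .
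\]
The second term in \eqref{eq:split} is thus at most $4e\Lambda\norm f^2$. Since $1+4e<12$, \eqref{eq:lev} follows.

\emph{Step 2: reduction to finite dimensions.} Let $\chi(\zeta)=\det(I-\zeta\mathsf A)$, and let $\theta$ be the Blaschke product $\zeta\det(\zeta I-\mathsf A)/\chi(\zeta)$. The scalar sequence space is the orthogonal sum of the blocks $\theta^j\mathcal B$ for $j\ge0$, where
\[
\mathcal B=\{g/\chi:\deg g\le\nu\}.
\]
The entries of $G$ lie in $\mathcal B$, and a product of two elements of $\mathcal B$ lies in $\mathcal B\oplus\theta\mathcal B$. With respect to these blocks, $\op G$ is therefore lower bidiagonal and Toeplitz. For any constant $\Omega$, both $\boldsymbol\Sigma$ and
\[
\boldsymbol\Delta=\op G(\Omega\Omega^\top-I)\op G^*
\]
are then block tridiagonal, and Toeplitz apart from their first diagonal block.

Let $L=\lceil6m\gamma^2/\epsilon\rceil$, and let $\boldsymbol\Pi$ project onto blocks $0,\ldots,L$. It suffices to find $\Omega$ with
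\begin{equation}\label{eq:section}
\norm\Omega^2\le m\quad\text{and}\quad\pm\boldsymbol\Pi\boldsymbol\Delta\boldsymbol\Pi\preceq\tfrac\epsilon2\boldsymbol\Pi\boldsymbol\Sigma\boldsymbol\Pi .
\end{equation}
Indeed, by the Toeplitz property the same inequality then holds for each window $\{a,\ldots,a+L-1\}\cap\{0,1,\ldots\}$ of blocks, with $a>-L$. Sum over all these windows and divide by $L$. This reproduces the diagonal blocks, and multiplies the off-diagonal blocks by $1-1/L$. The off-diagonal parts of $\boldsymbol\Delta$ and $\boldsymbol\Sigma$ have norm at most $2m\gamma^2$ and $2\gamma^2$ respectively. Hence
\[
\pm\boldsymbol\Delta\preceq\tfrac\epsilon2\boldsymbol\Sigma+\tfrac{(2m+1)\gamma^2}L\op I\preceq\epsilon\boldsymbol\Sigma .
\]

\emph{Step 3: sampling.} The range of $\boldsymbol\Pi$ has dimension $d_1=r(\nu+1)(L+1)$. Let $\Sigma_L$ be the compression of $\boldsymbol\Sigma$ to this range, and put $Q_i=\Sigma_L^{-1/2}\boldsymbol\Pi\op G_i$. Since $\op G_i$ is block lower triangular, $Q_i$ is a finite matrix with $d_1$ rows and at most $d_1$ columns. Clearly $\sum Q_iQ_i^\top\preceq I$. Also $\boldsymbol\Pi\Sigma_L^{-1}\boldsymbol\Pi\preceq\boldsymbol\Sigma^{-1}$, so \eqref{eq:lev} gives $\sum Q_i^\top Q_i\preceq12\Lambda I$.

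For a vector $\omega$ of independent uniform signs, put $Q(\omega)=\sum\omega_iQ_i$. Then $\norm{Q(\omega)}\le m$ and $\mathbb E\,Q(\omega)Q(\omega)^\top=\sum Q_iQ_i^\top$. Let $t^2=24\Lambda\log(8d_1m^2/\epsilon)$, and replace $\omega$ by zero whenever $\norm{Q(\omega)}>t$. By T1 this happens with probability at most $\epsilon/(4m^2)$. It therefore changes the expectation of $Q(\omega)Q(\omega)^\top$ by at most $\epsilon/4$ in norm.

Draw $s$ independent copies $\omega^{(1)},\ldots,\omega^{(s)}$ of the modified vector. The centred matrices $Q(\omega^{(j)})Q(\omega^{(j)})^\top$ satisfy T2 with $b=t^2$ and $a=st^2$. For some $s=O(\epsilon^{-2}t^2\log d_1)$, their average has norm at most $\epsilon/4$ with positive probability. For such an outcome, $\Omega=s^{-1/2}[\omega^{(1)}\ \cdots\ \omega^{(s)}]$ satisfies \eqref{eq:section}. Since $\log(d_1m/\epsilon)=O(\log(r\nu\gamma/\epsilon))$, the number of columns is as claimed.
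\end{proof}

\end{document}
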